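# Misclassification excess risk lower bounds for convex methods in 1-bit matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider logistic 1-bit matrix completion with $n$ samples, dimension $d$, rank $r$ and entries bounded by $\gamma$. Mai (2023) bounded the misclassification excess risk of the max-norm constrained estimator by $C_\gamma(rd/n)^{1/4}$, and by $C_\gamma(rd/n)^{1/2}$ under low noise. For nuclear-norm penalization he obtained $C_\gamma rd/n$ under low noise. We give a lower bound for each of these results, with uniform sampling, a correctly specified link and an exactly low-rank target. When $\gamma$ is about $\frac12\log(n/d)$ and $r=(n/d)^{o(1)}$, the exponents $1/4$ and $1/2$ are exact for both estimators, and also for the nuclear-norm constrained estimator. An inefficient estimator achieves twice these exponents. For the max-norm estimator, the rate $(rd/n)^{1/2}$ is attained already at fixed $\gamma$. Finally, the best constant in the fast rate, over all deterministic choices of the penalty level, is $e^{(1+o(1))\gamma}$.

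## 1 Introduction

In 1-bit matrix completion, introduced by Davenport et al. (2014), one observes noisy signs of some entries of a low-rank matrix $X^*$. The standard estimators maximize the logistic likelihood under a convex relaxation of the rank. The relaxation is a nuclear-norm constraint (Davenport et al., 2014), a max-norm constraint (Cai and Zhou, 2013) or a nuclear-norm penalty (Klopp et al., 2015).

When the goal is to predict new signs, the natural loss is the misclassification excess risk. Mai (2023) gave three bounds for it:

| | Estimator | Assumption | Bound |
|---|---|---|---|
| (B1) | max-norm constrained | none | $C_\gamma(rd/n)^{1/4}$ |
| (B2) | max-norm constrained | low noise | $C_\gamma(rd/n)^{1/2}$ |
| (B3) | nuclear-norm penalized | low noise | $C_\gamma\, rd/n$ |

Each of them could plausibly be loose. The first two use the rank only through the max-norm, and then pass through a general comparison between the logistic and 0–1 losses. The third depends on $\gamma$ through the curvature of the logistic loss, although large entries should be easy to classify. This paper shows that these losses are incurred by the estimators themselves.

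### Related works and contributions

Davenport et al. (2014) and Cai and Zhou (2013) proved minimax lower bounds for the Frobenius error over norm balls. Their hard instances have rank much larger than $r$. For rank $r$, the lower bounds of Klopp et al. (2015) for estimation and of Alquier et al. (2019) for low-noise classification are of order $rd/n$. They match the fast rates of Alaya and Klopp (2019) and (B3) at fixed $\gamma$. None of these results shows that a slow rate occurs at rank $r$, or that the constant in (B3) must grow.

There are analogous results in other models. Hazan et al. (2014) showed that fast rates for the logistic loss of proper linear predictors can require exponential constants, for worst-case data distributions. Lecué (2007) proved that penalized empirical risk minimization can be suboptimal for aggregating classifiers. Zhang et al. (2017) constructed designs on which separably regularized estimators of sparse vectors have the slow rate. In our problem the design is uniform and the model is correct, so all the difficulty has to be placed in $X^*$.

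We make three contributions.

1. The exponents in (B1) and (B2) are exact for all three estimators once $\gamma$ is logarithmic in $n/d$ (Theorem 1).
2. (B2) is sharp up to a constant at fixed $\gamma$ (Theorem 2).
3. The optimal constant in (B3) is $e^{(1+o(1))\gamma}$ (Theorem 3).

Our construction borrows from communication complexity. The matrix of Lemma 2 is a variant of the threshold function of Goldmann et al. (1992). It is close in spirit to the separations of sign-rank from discrepancy by Buhrman et al. (2007), Sherstov (2008) and Hatami et al. (2020). We also use the Chebyshev approximation of OR due to Nisan and Szegedy (1994). The additional step here is to hide a pattern of small discrepancy in a uniformly sampled low-rank model by saturating the link function.

### Notation and organization of the paper

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and entrywise maximum norms. The max-norm $\|X\|_{\max}$ is the least $R$ such that $X=UV^\top$, with the rows of $U$ of length at most $R$ and those of $V$ of length at most $1$. For an $a\times b$ matrix (see Cai and Zhou, 2013, Section 2.1),
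$$\|X\|_*/\sqrt{ab}\le\|X\|_{\max}\le\sqrt{\operatorname{rank}X}\,\|X\|_\infty .$$
Scalar functions act entrywise, $\circ$ is the entrywise product, and a scalar in place of a matrix denotes a constant matrix. The letters $c,C$ denote positive absolute constants that may change from line to line.

Section 2 describes the model and the upper bounds. Section 3 states the lower bounds, and Section 4 concludes. The proofs are in Section 5.

## 2 Model and Method

### 2.1 One-bit matrix completion

Let $X^*\in\mathbb R^{m\times m}$ with $m\ge3$, and let $d=2m$. Each entry is observed independently with probability $p=n/m^2$, and $\delta_{ij}$ is the indicator that $(i,j)$ is observed. The labels $Y_{ij}\in\{-1,1\}$ are independent, with $\mathbb P(Y_{ij}=1)=f(X^*_{ij})$ and $f(x)=e^x/(1+e^x)$. We state all rates in terms of
$$k=n/m=2n/d,$$
the expected number of observations per row.

Put $y_{ij}=(1+Y_{ij})/2$ and $\psi(x)=\log(1+e^x)$. The negative log-likelihood is
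$$L(X)=\sum_{i,j}\delta_{ij}\big(\psi(X_{ij})-y_{ij}X_{ij}\big).$$
Among matrices with $\|X\|_\infty\le\gamma$:

- $\hat X^{(1)}$ minimizes $L$ subject to $\|X\|_*\le\gamma\sqrt r\,m$;
- $\hat X^{(2)}$ minimizes $L$ subject to $\|X\|_{\max}\le\gamma\sqrt r$;
- $\hat X^{\rm pen}$ minimizes $L(X)+\Lambda\|X\|_*$, where $\Lambda=n\lambda$ in the notation of Mai (2023).

Our results hold for any choice of minimizer. With $\operatorname{sign}(0)=1$, the excess risk on a uniformly chosen entry is
$$\operatorname{excess}(\hat X)=\frac1{m^2}\sum_{i,j}|2f(X^*_{ij})-1|\;\mathbb P\big(\operatorname{sign}\hat X_{ij}\ne\operatorname{sign}X^*_{ij}\big).$$

Let $\mathcal M(r,\gamma,\tau)$ be the set of matrices of rank at most $r$ whose nonzero entries have absolute value in $[\tau,\gamma]$. This is Mai's low-noise assumption, with his constant equal to $1/\tanh(\tau/2)$. The value $\tau=0$ imposes no margin.

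### 2.2 On the upper bounds

We need versions of (B1)–(B3) with explicit dependence on $\gamma$ and $\tau$. They follow from standard arguments, which we include.

**Proposition 1.** *Let $k\ge\log m$, $\gamma\ge1$, $0\le\tau\le1/2$ and $X^*\in\mathcal M(r,\gamma,\tau)$. Take $\Lambda=C_1\sqrt k$ for a suitable absolute constant $C_1$. All three estimators satisfy*
$$\operatorname{excess}(\hat X)\le C\min\Big\{\Big(\frac{\gamma^2r}{k}\Big)^{1/4},\ \frac\gamma\tau\sqrt{\frac rk}\Big\}.$$
*Moreover, $\operatorname{excess}(\hat X^{\rm pen})\le C\min\{\sqrt{e^\gamma r/k},\ e^\gamma r/(\tau k)\}$.*

## 3 Misclassification excess risk lower bounds

### 3.1 The slow rates are attained

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a $K$ with the following property. Suppose that*
$$(\log m)^K\le k\le m,\qquad\gamma=\tfrac12\log k,\qquad k^{-1/4}\le\tau\le\tfrac12 .$$
*There is an integer $r\le k^\varepsilon$, depending only on $k$ and $\varepsilon$, such that for each estimator below some $X^*\in\mathcal M(r,\gamma,\tau)$ gives*
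$$\operatorname{excess}(\hat X)\ge\frac{k^{-\varepsilon}}{\tau\sqrt k}.$$

*(a) $\hat X^{(2)}$, run with any rank parameter between $\operatorname{rank}X^*$ and $r$.*

*(b) $\hat X^{(1)}$, run with any rank parameter in the same range.*

*(c) $\hat X^{\rm pen}$ with any given $\Lambda\ge k^{1/2-\varepsilon/100}$, or with any given $\Lambda>0$ if $n\ge m^{9/5}$.*

This matches Proposition 1 up to a factor $k^{O(\varepsilon)}$ over the whole range of $\tau$. The endpoint $\tau=k^{-1/4}$ gives the exponent of (B1), and $\tau=1/2$ gives that of (B2).

**Remark 1.** These instances are not statistically hard. The rank-$r$ matrices with entries bounded by $\gamma$ have a $1/m$-net of log-cardinality $O(rm\log(\gamma m))$ (Candès and Plan, 2011, Lemma 3.1). Fit $f(X)$ to the observed $y_{ij}$ by least squares over this net. Bernstein's inequality and a union bound give mean squared error $O(r\log(\gamma m)/k)$ for $f(X^*)$, and hence
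$$\operatorname{excess}\le C\min\Big\{\sqrt{\frac{r\log(\gamma m)}k},\ \frac{r\log(\gamma m)}{\tau k}\Big\}.$$
At the two endpoints this is $k^{-1/2+O(\varepsilon)}$ and $k^{-1+O(\varepsilon)}$. The convex estimators achieve only the square roots of these rates.

### 3.2 Low noise with a fixed entry bound

For the max-norm estimator, the slow rate under low noise does not require $\gamma$ to grow.

**Theorem 2.** *There are absolute constants $\gamma_0,c,C$ such that the following holds. If $\gamma\ge\gamma_0$, $r\ge C\gamma^4$ and $C\gamma^{10}(r+\log m)\le k\le m$, then some $X^*\in\mathcal M(r,\gamma,1/2)$ gives*
$$\operatorname{excess}(\hat X^{(2)})\ge\frac c{\gamma^3}\sqrt{\frac{rd}n}.$$
*This holds for every rank parameter between $\operatorname{rank}X^*$ and $r$.*

**Remark 2.** Thus (B2) is sharp in $r$, $d$ and $n$. The gap between (B2) and (B3) reflects a difference between the two estimators. In the example, the max-norm estimator gains more likelihood by spending its norm on noise than by fitting a fraction of order $\sqrt{rd/n}$ of the columns.

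### 3.3 Sharp constant

In the next statement, a bound is called valid if it holds for all $r$ and all $m,n$ with $\log m\le k\le m$. The penalty level may be any positive function of $(m,n,r,\gamma)$.

**Theorem 3.** *Let $\gamma\to\infty$.*

*(i) Fix $u,v>0$. Suppose that, for one of the three estimators, the bound $C_\gamma r^v(d/n)^{1/4+u}$ is valid over $\mathcal M(r,\gamma,0)$, or the bound $C_\gamma r^v(d/n)^{1/2+u}$ is valid over $\mathcal M(r,\gamma,1/2)$. Then $C_\gamma\ge e^{(2u-o(1))\gamma}$.*

*(ii) The infimum of the constants $C_\gamma$ for which $C_\gamma rd/n$ is valid over $\mathcal M(r,\gamma,1/2)$, for some tuning of $\hat X^{\rm pen}$, is $e^{(1+o(1))\gamma}$.*

**Remark 3.** This is consistent with Mai (2023), where $C_\gamma$ is unspecified. It shows that the optimality of (B3) is far from uniform in $\gamma$, since the bound of Remark 1 grows only logarithmically in $\gamma$.

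## 4 Conclusion

The exponents of (B1) and (B2) cannot be improved without a constant exponential in $\gamma$. For large $\gamma$, that of (B2) cannot be improved with any constant. The constant of (B3) is itself exponential.

Two questions remain. At fixed $\gamma$, our results place the worst-case exponent of $\hat X^{(2)}$ without a margin between $1/4$ and $1/2$, but do not determine it. Also, Theorem 1 does not cover penalties far below the noise level when $n<m^{9/5}$.

## 5 Proofs

### 5.1 Tools

Let $D(x,x')=\psi(x')-\psi(x)-f(x)(x'-x)$, so that $0\le D(x,x')\le(x'-x)^2/8$. For any reference matrix $X^\circ$,
$$L(X)-L(X^\circ)=\sum_{i,j}\delta_{ij}D(X^\circ_{ij},X_{ij})-\langle M,X-X^\circ\rangle,\qquad M=\delta\circ(y-f(X^\circ)).\tag{1}$$
Here $\mathbb EM=p(f(X^*)-f(X^\circ))$. The entries of $M-\mathbb EM$ are independent, bounded by $1$, and have variance at most $p$.

Let $W$ have at most $m$ rows and columns, and independent centered entries bounded by $1$. Let $\sigma_1^2$ and $\sigma_2^2$ be the largest row sum and column sum of the variances. Latała et al. (2018, Theorem 4.9) gives, for all integers $q\ge1$,
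$$(\mathbb E\|W\|^{2q})^{1/2q}\le m^{1/q}(\sigma_1+\sigma_2+C\sqrt q).$$
Take $q=\lceil u^{-1}\log m\rceil$ with $0<u\le1$. By Markov's inequality, with probability at least $1-m^{-2}$,
$$\|W\|\le(1+Cu)(\sigma_1+\sigma_2)+C\sqrt{u^{-1}\log m}.\tag{2}$$

For 1-Lipschitz functions $\phi_{ij}$ with $\phi_{ij}(0)=0$, put
$$\xi(\nu)=\sup_{\|\Delta\|_*\le\nu}\Big|\sum_{i,j}(\delta_{ij}-p)\phi_{ij}(\Delta_{ij})\Big|.$$
Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give $\mathbb E\xi(\nu)^4\le(4\nu)^4\,\mathbb E\|\delta\circ\zeta\|^4$, where $\zeta$ is a Rademacher matrix. Hence, for $k\ge\log m$,
$$\big(\mathbb E\,\xi(\nu)^4\big)^{1/4}\le C\nu\sqrt k.\tag{3}$$

Finally, let $v_i\in\mathbb R^N$ be independent with $\|v_i\|_2^2\le B$. The matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives
$$\mathbb E\Big\|\sum_i v_iv_i^\top\Big\|\le2\Big\|\sum_i\mathbb Ev_iv_i^\top\Big\|+B\log N.\tag{4}$$

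### 5.2 Proof of Proposition 1

Take $X^\circ=X^*$ in (1). By (2), the event $\mathcal A=\{\|M\|\le C_1\sqrt k/2\}$ has probability at least $1-m^{-2}$, so its complement is negligible in all the bounds. Put $\Delta=\hat X-X^*$ and $\mathcal D=\mathbf 1_{\mathcal A}\sum_{i,j}D(X^*_{ij},\hat X_{ij})$.

If $x$ and $x'$ have different signs, Pinsker's inequality gives $D(x,x')\ge D(x,0)\ge(2f(x)-1)^2/2$. Therefore
$$\operatorname{excess}(\hat X)\le m^{-2}+C\min\big\{\sqrt{\mathbb E\mathcal D/m^2},\ \mathbb E\mathcal D/(\tau m^2)\big\}.$$
On $\mathcal A$, comparing $\hat X$ with $X^*$ gives, for each of the three estimators,
$$\|\Delta\|_*\le4\gamma\sqrt r\,m,\qquad p\mathcal D\le C\sqrt k\,\|\Delta\|_*+\xi(\|\Delta\|_*).\tag{5}$$
With (3), this yields $\mathbb E\mathcal D/m^2\le C\gamma\sqrt{r/k}$.

For $\hat X^{\rm pen}$ we also have on $\mathcal A$ the usual cone inequality $\|\Delta\|_*\le4\sqrt{2r}\|\Delta\|_F$, since $\Lambda\ge2\|M\|$. As $\psi''\ge e^{-\gamma}/4$ on $[-\gamma,\gamma]$, it follows that $\|\Delta\|_*\le C\sqrt{re^\gamma\mathcal D}$. Let $t_0=re^\gamma k/p^2$. By (5), (3) and Markov's inequality,
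$$\mathbb P(t\le\mathcal D\le2t)\le C\Big(\frac{\sqrt{kre^\gamma t}}{pt}\Big)^4=C(t_0/t)^2 .$$
Summing over $t=2^jt_0$, $j\ge0$, gives $\mathbb E\mathcal D/m^2\le Ct_0/m^2=Cre^\gamma/k$. ∎

### 5.3 Decoy pairs

The lower bounds show that the estimator follows a decoy, a matrix of small norm which has the wrong sign on many entries.

**Definition.** Let $0<h\le1/2$ and $s>0$. Two $a\times b$ matrices $P,P^\circ$ with entries in $[-\gamma,\gamma]$ form an *$(h,s)$-decoy pair* if all $|P_{ij}|\ge h$ and
$$S:=f(P)-f(P^\circ)\quad\text{satisfies}\quad\|S\|\le s\sqrt{ab}.$$
The *error set* of the pair is $F=\{(i,j):P_{ij}=-h,\ P^\circ_{ij}=h\}$. Its *strength* is $\kappa=h^2|F|/(sab)$.

Suppose that $P$ is a block of $X^*$, and that with probability at least $1/2$ the estimator is nonnegative on at least half of $F$. Since $2f(h)-1=\tanh(h/2)\ge h/3$,
$$\operatorname{excess}(\hat X)\ge h|F|/(12m^2).\tag{6}$$

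**Lemma 1.** *Let $P$ be a block of $X^*$, let $k\ge\log m$, and fix $\nu>0$. With probability at least $0.9$, every $a\times b$ matrix $X$ with $\|X-P^\circ\|_*\le\nu$ satisfies*
$$ph^2\,\#\{(i,j)\in F:X_{ij}<0\}\le10\sum_{F}\delta_{ij}D(h,X_{ij})+C\nu\sqrt k .$$

*Proof.* The function $\phi(x)=\min\{h,(h-x)_+\}^2$ is 1-Lipschitz, vanishes at $h$, and equals $h^2$ for $x\le0$. Since $\psi''\ge1/5$ on $[0,1/2]$, we have $\phi(x)\le10D(h,x)$. Apply (3) and Markov's inequality. ∎

For $0<h\le1/2$, define $h_+$ by $\tanh(h_+/2)=3\tanh(h/2)$. Then $h\le h_+\le4h$, because $\tanh(2h)\ge2h\tanh1\ge3h/2$. Put $\alpha=(h_+-h)/2$ and $\beta=(h_++h)/2$. Then
$$\alpha-\beta=-h,\qquad\alpha+\beta=h_+,\qquad f(\alpha\pm\beta)-f(h)=\pm\tanh(h/2).\tag{7}$$

The next lemma gives a low-rank matrix whose restriction to a fairly dense set is a sign pattern with small operator norm.

**Lemma 2.** *For every $\eta\in(0,1)$ there are $Q\ge2$, a real matrix $B_0$ and a 0–1 matrix $U_0$, both square of some order $N_0$, with the following properties. The matrix $B_0$ equals $\pm1$ wherever $U_0=1$, the fraction of ones in $U_0$ is at least $Q^{-\eta}$, and*
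$$\operatorname{rank}B_0\le Q^\eta,\qquad\|B_0\|_\infty\le Q^{1+\eta},\qquad\|U_0\circ B_0\|\le N_0/Q .$$

*Proof.* Fix an integer $q\ge2/\eta$ and let $w$ be a large integer. Put $T=2^w$, $t=10(q+1)w$ and $Q=T^q$. On the group $G=\{0,1\}^{t\times w}$, with the uniform measure, define
$$Z(z)=\sum_{i=1}^t\sum_{l=0}^{w-1}2^lz_{il}\in[0,tT).$$
Let $z_0$ be the most likely value of $Z$. It has probability at least $1/(tT)$.

Define $\varphi(z_0+2j)=(-1)^j\binom qj2^{-q}$ for $0\le j\le q$, and $\varphi=0$ on all other integers. Its Fourier transform at $\omega\in[0,1]$ has modulus $|\sin2\pi\omega|^q$. By Fourier inversion and the independence of the bits, every character $\chi$ of $G$ satisfies
$$|\mathbb E\,\chi\,\varphi(Z)|\le\int_0^1|\sin2\pi\omega|^q\prod_{l=0}^{w-1}\Big(\frac{1+|\cos(2^{l+1}\pi\omega)|}2\Big)^{t/2}d\omega .$$

Let $u$ be the distance from $2\omega$ to the integers. The set $\{u\le1/T\}$ has measure $2/T$, and on it the integrand is at most $(\pi/T)^q$. If $u>1/T$, then $2^lu\in[1/4,1/2]$ for some $0\le l<w$. The corresponding factor is at most $0.854^{t/2}\le2^{-t/10}=T^{-q-1}$. Hence
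$$|\mathbb E\,\chi\,\varphi(Z)|\le(2\pi^q+1)T^{-q-1}.$$

Let $\Pi$ be the polynomial of degree at most $q$ with $\Pi(z_0+2j)=(-1)^j$ for $0\le j\le q$. Lagrange's formula gives $|\Pi(Z)|\le(q+1)(tT+2q)^q$.

Form $\mathcal U\subset G$ by including each $z$ independently with probability $|\varphi(Z(z))|$. Then $\Pi(Z)=\pm1$ on $\mathcal U$, and the mean of $\mathbf 1_{\mathcal U}\Pi(Z)$ over the choice of $\mathcal U$ is $\varphi(Z)$. By Hoeffding's inequality, the density of $\mathcal U$ and all Fourier coefficients of $\mathbf 1_{\mathcal U}\Pi(Z)$ are within $T^{-q-1}$ of their means, except with probability at most
$$2(|G|+1)\exp(-2|G|T^{-2q-2}).$$
This is less than $1$ because $|G|=T^t$. Fix such a set $\mathcal U$, and put
$$B_0(x,x')=\Pi(Z(x\oplus x')),\qquad U_0(x,x')=\mathbf 1_{\mathcal U}(x\oplus x'),\qquad N_0=|G|.$$

The eigenvalues of the symmetric matrix $U_0\circ B_0$ are $N_0$ times these Fourier coefficients, so $\|U_0\circ B_0\|\le(2\pi^q+2)T^{-q-1}N_0$. The function $\Pi(Z)$ has degree at most $q$ in $tw$ bits, so $\operatorname{rank}B_0\le(tw+1)^q$. The density of $U_0$ is at least $2^{-q}/(tT)-T^{-q-1}$, which exceeds $T^{-2}\ge Q^{-\eta}$ for large $w$. All the claims follow for large $w$. ∎

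**Conventions for Theorem 1.** Put $\eta=\varepsilon/100$. Let $H$ be the power of two in $[k^{14\eta},2k^{14\eta})$, and let $r=\lfloor k^\eta H\rfloor$. By taking $K$ large, we may assume that $k$ is as large as needed in terms of $\varepsilon$, and that $k^\eta\ge64\log^2m$. The notation $O(\cdot)$, $o(\cdot)$ and "with high probability" refers to $k\to\infty$ with $\varepsilon$ fixed.

**Lemma 3.** *In the setting of Theorem 1, let $h\le1/2$ and $k^{-1/2+\eta}\le s\le h^2/\sqrt H$. Let $a,b$ be integers in $[s^{-2}\log^2m,\ m]$. There is an $a\times b$ $(h,s)$-decoy pair with*
$$\kappa\ge k^{-\eta}\sqrt H,\qquad\operatorname{rank}P\le k^{\eta/2}H,\qquad\|P^\circ\|_{\max}\le k^\eta .$$

*Proof.* *Step 1: tensor products.* Take $Q,B_0,U_0$ from Lemma 2. They depend only on $\eta$. Let $\ell\ge0$ be the largest integer with $Q^{(1+\eta)\ell}\le1/h$. Since $h\ge k^{-1/4}$,
$$Q^{\eta\ell}\le k^{\eta/4},\qquad Q^{-\ell}\le Qh^{1-\eta}\le Qhk^{\eta/4}.$$
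Let $j\ge1$ be the least integer with $2^j\ge16Qk^{\eta/4}h^2/(s\sqrt H)$. Write $I$ for identity matrices, $J$ for all-ones matrices, and $W_H$ for a Hadamard matrix of order $H$. Set
$$B=\pm B_0^{\otimes\ell}\otimes J_2^{\otimes j}\otimes W_H,\qquad U=U_0^{\otimes\ell}\otimes I_2^{\otimes j}\otimes J_H .$$
Choose the sign so that $B=-1$ on at least half of $\{U=1\}$. The order $N$ of these matrices satisfies $\log N=O(\log k)$, and
$$h\|B\|_\infty\le1,\qquad\operatorname{rank}B\le k^{\eta/4}H,\qquad\frac{\|U\circ B\|}N\le\frac{Q^{-\ell}}{2^j\sqrt H}\le\frac s{16h}.$$
The set $\{U=1,\ B=-1\}$ has density
$$\rho\ge\tfrac12k^{-\eta/4}2^{-j}\ge\frac{k^{-\eta/2}s\sqrt H}{64Qh^2}\ge s .$$

*Step 2: saturation outside $U$.* Let $v=\ell+j=O(\log k)$. Let $\Gamma(x,x')$ count how many of the first $v$ tensor factors of $U$ vanish at $(x,x')$. Then $\Gamma=0$ exactly where $U=1$. Also $\operatorname{rank}\Gamma=O(\log k)$, because each of these factors has bounded order.

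Let $T_g$ be the Chebyshev polynomial of degree $g=\lceil\sqrt{v/\eta}\rceil$, and put, entrywise,
$$A=1-\Big(\frac{T_g(1+(1-\Gamma)/v)}{T_g(1+1/v)}\Big)^2 .$$
We have $T_g(1+1/v)\ge1+g^2/v\ge1/\eta$. So $A=0$ where $U=1$, and $A\in[1-\eta,1]$ elsewhere. Moreover, $\operatorname{rank}A\le(1+\operatorname{rank}\Gamma)^{2g}=k^{o(1)}$. Define
$$\bar P=\alpha+\beta B-(\gamma-5)A,\qquad\bar P^\circ=h-(\gamma-5)A,\qquad\bar S=f(\bar P)-f(\bar P^\circ).$$

Where $U=1$, (7) gives $\bar P\in\{-h,h_+\}$, $\bar P^\circ=h$ and $\bar S=\tanh(h/2)B$. Where $U=0$, both $\bar P$ and $\bar P^\circ$ lie in $[-\gamma,\,9-(1-\eta)\gamma]$, since $|\alpha+\beta B|\le4$. On those entries $|\bar S|\le e^9k^{-(1-\eta)/2}\le s/16$. Therefore $\|\bar S\|\le sN/8$.

*Step 3: sampling.* Choose $a$ rows and $b$ columns independently and uniformly, with replacement. Let $P,P^\circ,S$ be the resulting matrices. Applying (4) first to the rows and then to the columns gives
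$$\mathbb E\|S\|^2\le4ab(s/8)^2+2b\log N+a\log a\le s^2ab/8 .$$
Also $\mathbb E|F|=\rho ab$ and $\operatorname{Var}|F|\le\rho ab(a+b)$, while $\rho\min(a,b)\ge\log^2m$. By the inequalities of Markov and Chebyshev, some choice has $\|S\|\le s\sqrt{ab}$ and $|F|\ge\rho ab/2$.

This choice is a decoy pair with $\kappa\ge k^{-\eta/2}\sqrt H/(128Q)\ge k^{-\eta}\sqrt H$. Finally, $\operatorname{rank}P\le1+\operatorname{rank}B+\operatorname{rank}A$ and $\|P^\circ\|_{\max}\le\gamma\sqrt{1+\operatorname{rank}A}$, which gives the other two bounds. ∎

### 5.4 The max-norm constrained estimator

**Lemma 4.** *There are absolute constants $\theta_0,C_0$ such that the following holds. Let $0<\theta\le\theta_0$ and $\bar R>0$, and suppose that*
$$e^{-\gamma}\le\theta^8,\qquad C_0\theta^{-8}(\bar R^2+\log m)\le k\le m,\qquad\theta^{-5}k^{-1/2}\le s\le1 .$$
*Put $b_0=\lceil\theta^4m\rceil$ and $b=\lceil\theta^3m/(s\sqrt k)\rceil$. Let $(P,P^\circ)$ be an $m\times b$ $(h,s)$-decoy pair with*
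$$\kappa\ge C_0\theta\bar R,\qquad\|P^\circ\|_{\max}+\gamma\le\theta^2\bar R .$$
*Let $X^*=[\,\tfrac12\mid P\mid-\gamma\,]$, with blocks of $b_0$, $b$ and $m-b_0-b$ columns. For every $R\in[\|X^*\|_{\max},\bar R]$, any minimizer $\hat X$ of $L$ over $\{\|X\|_\infty\le\gamma,\ \|X\|_{\max}\le R\}$ satisfies*
$$\operatorname{excess}(\hat X)\ge\theta^4\bar R/(h\sqrt k).$$

*Proof.* The constants $C$ below do not depend on $C_0$. The hypotheses give $b\le2\theta^3m/(s\sqrt k)\le2\theta^8m\le b_0$.

Let $X^\circ=[\,\tfrac12\mid P^\circ\mid-\gamma\,]$ and $R_0=\|X^\circ\|_{\max}\le\theta^2\bar R$. Since $f$ is increasing,
$$h^2|F|/2\le\langle S,P-P^\circ\rangle\le smb\,(R+R_0).$$
So $R+R_0\ge\kappa/2$, and therefore $R\ge R_0$.

In (1), write $M=[\,E_0\mid E_1+pS\mid E_2\,]$ with centered $E_0,E_1,E_2$. Put
$$\sigma^2=f'(1/2),\qquad g=\sigma\sqrt{kb_0},\qquad w=p\sqrt b\,\|S\|.$$
Then $g$ is of order $\theta^2\sqrt{km}$, and $w\le2\theta^3\sqrt{km}\le C\theta g$.

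*Step 1: the noise.* By Chernoff's bound and (2), the following hold with probability at least $0.9$.

- Each row of $E_0$ has at most $2pb_0$ observed entries, and its squared length lies in $(1\pm\theta^2)\sigma^2pb_0$.
- $\|E_0\|\le(1+C\theta^2)\sigma\sqrt k$, by (2) with $u=\theta^2$.
- $\|E_1\|\le C\sqrt k$ and $\|E_2\|\le C(\sqrt{ke^{-\gamma}}+\sqrt{\log m})\le C\theta^4\sqrt k$.

Condition on a sampling pattern with these row counts. For sign vectors $x,z$, the variable $x^\top E_0^\top Sz$ is a sum of independent centered terms whose squared ranges total at most $2pb_0b\|S\|^2$. By Hoeffding's inequality and a union bound, it is at most $2b_0\sqrt{pb}\,\|S\|$ for all $x,z$, except with probability $4^{b_0}e^{-4b_0}$. Grothendieck's inequality then gives
$$|\langle E_0V_0,\,pSV_1\rangle|\le Cb_0\sqrt p\,w\le C\theta^2gw$$
for all $V_0,V_1$ with rows of length at most $1$.

*Step 2: the largest possible gain.* Let $V$ have rows of length at most $1$, split into $V_0,V_1,V_2$ according to the column blocks. By Step 1,
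$$\|E_0V_0+pSV_1\|_F^2\le(1+C\theta^2)g^2+C\theta^2gw+w^2\le(1+C\theta^2)g^2,$$
$$\|E_1V_1\|_F+\|E_2V_2\|_F\le C\theta^4\sqrt{km}\le C\theta^2g .$$
The signal $S$ thus enters only at second order. Since $\langle M,UV^\top\rangle\le\|U\|_F\|MV\|_F$, every matrix $X$ satisfies
$$\langle M,X\rangle\le(1+C\theta^2)\|X\|_{\max}\sqrt m\,g.\tag{8}$$

*Step 3: a competitor that fits noise.* Let $Z=[\,tE_0\mid0\mid0\,]$, where
$$t=\frac{R-R_0}{\sigma\sqrt{(1+\theta^2)pb_0}}\le\theta^2 .$$
The rows of $Z$ have length at most $R-R_0$, so $\|Z\|_{\max}\le R-R_0$. Hence $X^\circ+Z$ is feasible. By (1),
$$L(X^\circ+Z)-L(X^\circ)\le-(t-t^2/8)\|E_0\|_F^2\le-(1-C\theta^2)(R-R_0)\sqrt m\,g .$$
Combine this with $L(\hat X)\le L(X^\circ+Z)$, (1) and (8):
$$\sum_{i,j}\delta_{ij}D(X^\circ_{ij},\hat X_{ij})\le\big[(1+C\theta^2)(R+R_0)-(1-C\theta^2)(R-R_0)\big]\sqrt m\,g\le C\theta^4\bar Rm\sqrt k .$$

*Step 4: the signs.* Apply Lemma 1 with $\nu=2\bar R\sqrt{mb}\le C\theta^4\bar Rm$. With probability at least $1/2$,
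$$ph^2\,\#\{(i,j)\in F:\hat X_{ij}<0\}\le C\theta^4\bar Rm\sqrt k .$$
On the other hand, $ph^2|F|=\kappa psmb\ge C_0\theta^4\bar Rm\sqrt k$. For $C_0$ large, (6) applies and gives the claim. ∎

**Proof of Theorem 2.** Take $h=1/2$, $s=r^{-1/2}$, $\bar R=\gamma\sqrt r$ and $\theta=1/(8C_0\gamma)$. For suitable $\gamma_0$ and $C$, the first three hypotheses of Lemma 4 hold, and $b\ge\theta^3\sqrt{rk}\ge r$.

Let $H'$ be the power of two in $(r/4,r/2]$. Form an $m\times b$ matrix $W$ by periodically repeating the rows and columns of a Hadamard matrix of order $H'$. Negate it if necessary, so that at least half of its entries are $-1$. Then $\|W\|\le2\sqrt{mb/H'}\le4s\sqrt{mb}$.

By (7), $P=\alpha+\beta W$ and $P^\circ=1/2$ form an $(h,s)$-decoy pair with $\kappa\ge\sqrt r/8=C_0\theta\bar R$. The condition $1/2+\gamma\le\theta^2\bar R$ follows from $r\ge C\gamma^4$. The matrix $X^*$ of Lemma 4 has rank at most $H'+1\le r$. Any rank parameter $r'\in[\operatorname{rank}X^*,r]$ gives a radius $\gamma\sqrt{r'}\in[\|X^*\|_{\max},\bar R]$. Lemma 4 gives the bound $2\theta^4\gamma\sqrt{r/k}$. ∎

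**Proof of Theorem 1(a).** Take
$$\theta=k^{-3\eta},\qquad\bar R=k^\eta\sqrt H\ge\gamma\sqrt r,\qquad s=k^{-1/2+15\eta},\qquad h=\max\{\tau,\ k^{-1/4+12\eta}\}.$$
Then $s\sqrt H\le h^2$ and $bs^2\ge k^{6\eta}$, so Lemma 3 provides an $m\times b$ decoy pair. It has $\kappa\ge k^\eta\theta\bar R$ and $\|P^\circ\|_{\max}+\gamma\le2k^\eta\le\theta^2\bar R$. The other hypotheses of Lemma 4 hold because $e^{-\gamma}=k^{-1/2}$ and $\theta^{-8}\bar R^2\le2k^{40\eta}$.

The matrix $X^*$ of Lemma 4 lies in $\mathcal M(r,\gamma,\tau)$. Since $\bar R\ge k^{8\eta}$ and $h\le k^{12\eta}\tau$, the excess risk is at least $k^{-16\eta}/(\tau\sqrt k)$. ∎

### 5.5 The nuclear-norm estimators

Fix $\Lambda_0\in[k^{1/2-\eta},k^{7/8}]$ and put
$$a=\lceil k^{-3\eta}m\rceil,\qquad s=\frac{\Lambda_0}{4pa},\qquad h=\max\{\tau,\ (s\sqrt H)^{1/2}\},\qquad\nu=k^{2\eta}a .$$
Then $k^{-1/2+2\eta}/8\le s\le k^{-1/8+3\eta}$, $h\le1/2$ and $as^2\ge k^\eta/64$. So Lemma 3 provides an $a\times a$ decoy pair with $\kappa\ge k^{6\eta}$. Set
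$$X^*=\begin{pmatrix}P&-\gamma\\-\gamma&1/2\end{pmatrix},\qquad X^\circ=\begin{pmatrix}P^\circ&-\gamma\\-\gamma&1/2\end{pmatrix}.$$
Then $X^*\in\mathcal M(r,\gamma,\tau)$. The matrix $X^\circ$ with its lower right block set to zero has nuclear norm at most $k^\eta a+2\gamma\sqrt{am}\le\nu$. In particular, $\|P^\circ\|_*\le\nu$ and $\|X^\circ\|_*\le m$. Subscripts $11$ and $22$ denote the diagonal blocks.

**Lemma 5.** *For this $X^*$, let $\hat X$ minimize $L+\Lambda\|\cdot\|_*$ over $\{\|X\|_\infty\le\gamma\}$. The level $\Lambda$ may depend on the data. If $\Lambda\in[\Lambda_0,k^{2\eta}\Lambda_0]$ with high probability, then $\operatorname{excess}(\hat X)\ge k^{-5\eta}/(\tau\sqrt k)$.*

*Proof.* By (2), with high probability,
$$\|M_{11}\|\le C\sqrt{pa}+C\sqrt{\log m}+psa\le\Lambda_0/2 .$$
The contribution of the off-diagonal blocks to $L(X^\circ)$ has expectation at most
$$2pam(1+\gamma)e^{-\gamma}=2(1+\gamma)a\sqrt k=o(\Lambda_0\nu).$$
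So this contribution is at most $\Lambda_0\nu$ with high probability.

Compare $\hat X$ with the matrix $X'$ obtained from $X^\circ$ by replacing its lower right block with $\hat X_{22}$. We have
$$\|X'\|_*\le\nu+\|\hat X_{22}\|_*,\qquad\|\hat X\|_*\ge\|\hat X_{11}\|_*+\|\hat X_{22}\|_* .$$
The losses on the lower right block cancel, and every term of $L$ is nonnegative. Using (1) on the upper left block,
$$\sum_{i,j\le a}\delta_{ij}D(P^\circ_{ij},\hat X_{ij})\le\frac\Lambda2\big(\|\hat X_{11}\|_*+\nu\big)+2\Lambda\nu-\Lambda\|\hat X_{11}\|_*=\frac\Lambda2\big(5\nu-\|\hat X_{11}\|_*\big).$$
Hence $\|\hat X_{11}-P^\circ\|_*\le6\nu$. On the event of Lemma 1,
$$ph^2\,\#\{(i,j)\in F:\hat X_{ij}<0\}\le25\Lambda\nu+C\nu\sqrt k\le Ck^{4\eta}\Lambda_0a .$$
But $ph^2|F|=\kappa\Lambda_0a/4\ge k^{6\eta}\Lambda_0a/4$. So (6) applies and gives
$$\operatorname{excess}(\hat X)\ge\frac{\kappa sa^2}{12hm^2}\ge\frac s{12h}=\frac1{12}\min\Big\{\frac s\tau,\ \frac{\sqrt s}{H^{1/4}}\Big\}.$$
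The claim follows from $s\ge k^{-1/2}$, $H^{1/4}\le k^{4\eta}$ and $\tau\ge k^{-1/4}$. ∎

**Proof of Theorem 1(b).** Take $\Lambda_0=k^{1/2-\eta}$. Write the constraint as $\|X\|_*\le Rm$, where $3\le\gamma\le R\le k^{9\eta}$. By Slater's condition, $\hat X^{(1)}$ minimizes $L+\hat\Lambda\|\cdot\|_*$ over $\{\|X\|_\infty\le\gamma\}$ for some $\hat\Lambda\ge0$, and $\|\hat X^{(1)}\|_*=Rm$ if $\hat\Lambda>0$. By Lemma 5, it suffices to show that $c\sqrt k\le\hat\Lambda\le C\sqrt k$ with high probability.

Let $Z$ equal $M_{22}$ on the lower right block and zero elsewhere. With high probability, $\|M\|\le C\sqrt k$ and $n/10\le\|Z\|_F^2\le n$. Then $\|Z\|_*\le m\sqrt k$, and (1) gives
$$L(X^\circ+Z)\le L(X^\circ)-n/12,\qquad L(\hat X^{(1)})\ge L(X^\circ)-\|M\|(R+1)m\ge L(X^\circ)-o(n).$$
Comparing $\hat X^{(1)}$ with $X^\circ+Z$ gives $\hat\Lambda(m+m\sqrt k)\ge n/13$, so $\hat\Lambda\ge\sqrt k/26$. Comparing it with $X^\circ$ then gives $\hat\Lambda(R-1)\le\|M\|(R+1)$, so $\hat\Lambda\le C\sqrt k$. ∎

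**Proof of Theorem 1(c).** If $k^{1/2-\eta}\le\Lambda\le k^{7/8}$, apply Lemma 5 with $\Lambda_0=\Lambda$. In the two remaining cases we show that the excess risk is at least $ck^{-1/4}$. This suffices, because $\tau\ge k^{-1/4}$.

Suppose that $\Lambda>k^{7/8}$. Let $X^*$ equal $-1/2$ on a square block of side $\lceil k^{-1/8}m\rceil$, and zero elsewhere. By (2), with high probability $\|\nabla L(0)\|\le C\sqrt k+k^{7/8}/4<\Lambda$. Then $\hat X^{\rm pen}=0$, and the whole block is misclassified.

Suppose that $\Lambda<k^{1/2-\eta}$ and $n\ge m^{9/5}$, so that $p\ge k^{-1/4}$. Let $X^*$ be the constant matrix $1/2$. With high probability, at most $1.1n$ labels are observed and at least $n/3$ of them equal $-1$. Comparison with the matrix $5\,\delta\circ Y$ gives
$$L(\hat X^{\rm pen})\le1.1e^{-5}n+6\Lambda m\sqrt k\le n/100 .$$
Each observed label $-1$ at which $\hat X^{\rm pen}\ge0$ contributes at least $\log2$ to $L$. So $\hat X^{\rm pen}$ has at least $n/4$ negative entries, and the excess risk is at least $cp$. ∎

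### 5.6 Proof of Theorem 3

Fix $\varepsilon\in(0,1)$, and take $k=e^{2\gamma}$ and $m=\lceil2k\rceil$. For large $\gamma$ we have $k\ge(\log m)^K$ and $n\ge m^{9/5}$. So Theorem 1 applies to all three estimators and to every penalty level.

Taking $\tau=k^{-1/4}$ or $\tau=1/2$, either bound in (i) forces $C_\gamma\ge2^{-1-u}k^{u-(v+1)\varepsilon}$. Since $\varepsilon$ is arbitrary, this proves (i). The lower bound in (ii) is the case $u=1/2$, $v=1$ of (i), and the upper bound is Proposition 1. ∎
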